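\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}

\title{The Cost of Exploration in Continuous-Time Portfolio Selection:\\ A Sharp Logarithmic Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the exploratory mean--variance (MV) problem of Wang and Zhou, randomizing the portfolio with amplitude $\delta$ costs a constant times $\delta^2$, and optimal exploration at temperature $\lambda$ costs $\lambda T/2$. We study how far these laws extend to convex terminal losses, in a market with one risky asset and a constant positive Sharpe ratio. Under a growth condition and a nondegeneracy condition on the classical solution, we prove that the least cost of amplitude $\delta\to0$ is $\delta^2(\ln\frac1\delta)^{\gamma+o(1)}$, and we find it up to a factor $1+o(1)$. The exponent $\gamma$ is explicit, and is positive exactly when the classical optimal terminal wealth has an atom. The formula $\lambda T/2$ remains correct to first order, with a relative error of at most $(\gamma+o(1))/\ln\frac1\lambda$, where $\gamma$ cannot be lowered. At every temperature the cost is at most $\lambda T$. For the MV problem with bankruptcy prohibition and a fixed Lagrange multiplier, $\gamma$ takes every positive value as the initial wealth varies, and the bound $\lambda T$ is sharp.

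\bigskip
{\bf Key words.} Reinforcement learning, mean--variance portfolio selection, entropy regularization, exploration cost, bankruptcy prohibition, convex duality, reflection coupling.
\end{abstract}

\section{Introduction}

In the continuous-time reinforcement learning (RL) framework of \citet{WZZ}, an agent explores by randomizing her actions, and is paid for the resulting entropy at a rate $\lambda$, the temperature. Randomization worsens her original objective. \citet{WZ} compute this damage for mean--variance (MV) portfolio selection on a horizon $T$. Their Theorem 4 states that the exploration cost is $\lambda T/2$, whatever the market and however aggressive the investor. Their value function differs from the classical one by $\frac{\lambda T}{2}\ln\frac1\lambda+O(\lambda)$. In terms of the amplitude $\delta$ of exploration, the geometric mean of the policy's standard deviation, the least possible cost is a constant times $\delta^2$.

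These formulas come from a quadratic value function. The same cost of $\lambda/2$ per unit time appears in other solvable models, including infinite-horizon linear--quadratic control \citep{WZZ}, logarithmic utility \citep{JSW} and MV selection with a Gaussian prior on the drift \citep{Au}. Since a smooth value function is locally quadratic, one might expect small exploration to cost $O(\delta^2)$ in general. We show that this already fails for the MV investor of \citet{BJPZ}, whose wealth may not become negative, although her value function is smooth at positive wealth before maturity.

Outside solvable models, the results known to us are mainly upper bounds on the gap between the value functions. \citet{RZ} obtain a first-order bound for finite action sets. \citet{TZZ} obtain a bound of order $\lambda\ln\frac1\lambda$ for a uniformly elliptic problem with bounded controls. Neither covers a wealth process that degenerates at a floor. Constraints on the portfolio, as opposed to the wealth, are studied by \citet{LWZ}, among others. The separation of cost from entropy has also been examined in entropic optimal transport \citep{CPT,MS}.

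The main contribution of this paper is a lower bound valid for every exploratory strategy, together with a strategy that matches it. We take one risky asset with a constant Sharpe ratio $\rho>0$, and a convex terminal loss satisfying the growth and nondegeneracy conditions of Assumption (A) below. The least cost of amplitude $\delta$, and the gap between the exploratory and classical values, then satisfy
\[
\cM(\delta)=\delta^2\Big(\ln\frac1\delta\Big)^{\gamma+o(1)},\qquad
V^\lambda-V^0=\frac{\lambda T}{2}\Big(\ln\frac1\lambda+(\gamma+o(1))\ln\ln\frac1\lambda\Big).
\]
In fact we determine $\cM(\delta)$ up to a factor $1+o(1)$, and $V^\lambda$ up to $o(\lambda)$. The exponent $\gamma$ is a mean squared distance, read off from the classical optimal payoff. For the MV problem with bankruptcy prohibition, it depends only on the probability that the classical investor ends with nothing.

The second contribution concerns the formula $\lambda T/2$ itself. Under (A) it is correct to first order, and the limit superior of its relative error, multiplied by $\ln\frac1\lambda$, equals $\gamma$. For any convex loss with finite values $V^0$ and $V^\lambda$, the exploration cost is at most $\lambda T$. This bound is sharp within the MV problem with bankruptcy prohibition. As in Theorem 4 of \citet{WZ}, the Lagrange multiplier of the MV problem is held fixed throughout.

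Several of our tools are borrowed. The lower bound uses incomplete-market duality \citep{KLSX}, with the exploration noise as the unhedgeable risk. The smoothing of a nonsmooth loss through the dual equation is as in \citet{BMZ}. The bound $\lambda T$ is a dynamic counterpart of an estimate for Gibbs measures in \citet{KV}. We also use the reflection coupling of \citet{LR}. For $\rho=0$, the exploratory problem is related to the entropy-maximizing martingales of \citet{BB}.

Section 2 sets up the two control problems. Section 3 proves the lower bound and constructs the matching strategy. Section 4 treats the exploration cost, and Section 5 the MV problem with bankruptcy prohibition. Section 6 concludes.

\section{Formulation of Problem}

\subsection{Classical problem}

We measure positions in units of volatility, which changes the entropy only by a constant. The discounted wealth follows $dX_t=m_t(\rho\,dt+dW_t)$, with $X_0=x_0$. Let $g:\R\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The classical value $V^0$ is the infimum of $\E g(X_T)$ over $W$-progressive $m$ with $\E\int_0^Tm_t^2dt<\infty$. The MV problem with multiplier $w$ has $g(x)=(x-w)^2$, up to a constant. A floor on wealth is imposed by setting $g=\infty$ below it.

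Write $Z_t=\exp(-\rho W_t-\rho^2t/2)$ and $\tau=T-t$. Except in Subsection 4.1, we make the following assumption.

\medskip
\noindent{\bf Assumption (A).} {\it We have $\rho>0$. For every $q>0$, the minimum $G(q)=\min_x\{g(x)+qx\}$ is attained at a point $I(q)$. The nonincreasing function $I$ is not constant, and $|I(q)|\le C(q^p+q^{-p})$ for some $C,p>0$. Finally, $x_0=\E[Z_TI(y_0Z_T)]$ for some $y_0>0$.}
\medskip

This covers the MV problem with $x_0<w$, with or without a floor below $x_0$. It also covers power, logarithmic and exponential utility. No smoothness or strict convexity is required. Define
\[
U(t,q)=\E\,G(qZ_T/Z_t),\qquad \xi^*_t=\ln(y_0Z_t),
\]
and, for $t<T$ and $q=e^\xi$,
\[
\chi(t,\xi)=U_q(t,q),\qquad \Gamma(t,\xi)=-q^2U_{qq}(t,q),\qquad \Lambda(t,\xi)=-\ln\Gamma(t,\xi).
\]
The function $U$ is smooth for $t<T$ and solves $U_t+\frac12\rho^2q^2U_{qq}=0$. Let $\mu$ be the image of the nonzero measure $-q\,dI(q)$ under $q\mapsto\ln q$. Since $G'=I$ a.e.,
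\begin{equation}\label{kernel}
\Gamma(t,\xi)=\int_\R\frac{1}{\sqrt{2\pi\rho^2\tau}}\exp\Big(-\frac{(\eta-\xi+\rho^2\tau/2)^2}{2\rho^2\tau}\Big)\mu(d\eta)>0.
\end{equation}
Thus $\chi(t,\cdot)$ is a decreasing diffeomorphism from $\R$ onto $\mathcal O=(\inf I,\sup I)$.

The martingale method gives the optimal wealth $X^*_t=\chi(t,\xi^*_t)$, the position $\rho\Gamma/q$, and the payoff $X^*_T=I(y_0Z_T)$. At $x=\chi(t,\xi)$ the classical value function is $V(t,x)=U(t,q)-qx$, so that
\[
V_t=\tfrac12\rho^2\Gamma,\qquad V_x=-q,\qquad V_{xx}=q^2/\Gamma,\qquad V^0=U(0,y_0)-x_0y_0 .
\]
The exponent in our results is
\begin{equation}\label{gamma}
\gamma=\frac1T\,\E\,\Delta(\xi_T^*),\qquad\text{where}\quad \Delta(\xi)=\frac{\operatorname{dist}(\xi,\operatorname{supp}\mu)^2}{2\rho^2}.
\end{equation}
It is finite. It is positive if and only if $I$ is constant on some open interval, that is, if and only if $X_T^*$ has an atom.

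\subsection{Exploratory problem}

Let the position be drawn from a density with mean $m_t$ and standard deviation $s_t$. The exploratory wealth of \citet{WZ} has drift $\rho m_t$ and volatility $(m_t^2+s_t^2)^{1/2}$. As in \citet{DDJ}, we write it as
\begin{equation}\label{wealth}
dX_t=m_t(\rho\,dt+dW_t)+s_t\,dB_t,\qquad X_0=x_0,
\end{equation}
with $B$ a Brownian motion independent of $W$. One passes from the first form to the second by adjoining an independent Brownian motion and rotating the pair.

We use the weak formulation. A {\it strategy} $\pi$ consists of a filtered space carrying $(W,B)$ and progressive processes $m$ and $s\ge0$ with $\E\int_0^T(m_t^2+s_t^2)dt<\infty$. Replacing the density by the Gaussian with the same two moments preserves $X$ and does not lower the entropy, so we always make this replacement. The {\it excess loss} and the {\it amplitude} of $\pi$ are
\[
\cE(\pi)=\E g(X_T)-V^0,\qquad \delta(\pi)=\exp\Big(\frac1T\,\E\int_0^T\ln s_t\,dt\Big),
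\]
and its expected total entropy is $T\ln(\sqrt{2\pi e}\,\delta(\pi))$. The conditional expectation of $X_T$ given $W$ is a classical terminal wealth, so $\cE(\pi)\ge0$ by Jensen's inequality.

Throughout, $L=\ln(1/\lambda)$. Define
\[
\cM(\delta)=\inf\{\cE(\pi):\delta(\pi)\ge\delta\},\qquad
F(L)=\inf_\pi\Big\{\frac{\cE(\pi)}{\lambda}-\E\int_0^T\ln s_t\,dt\Big\}.
\]
The optimal value of the entropy-regularized problem is
\begin{equation}\label{value}
V^\lambda=V^0+\lambda F(L)-\tfrac{\lambda T}{2}\ln(2\pi e).
\end{equation}
By the {\it exploration cost} $\cC(\lambda)$ we mean any limit point of $\cE(\pi_n)$ along a minimizing sequence for $F(L)$. Our statements hold for every such choice. In particular they hold for the excess loss of an optimal strategy, which is the definition in \citet{WZ}. When $F$ is finite, it is a concave function of $1/\lambda$ with supergradient $\cC(\lambda)$. It is therefore locally Lipschitz in $L$, and outside a countable set
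\begin{equation}\label{derivative}
F'(L)=\cC(\lambda)/\lambda .
\end{equation}

We record four facts for repeated use.

\smallskip
(i) {\it Change of variables.} While $X_t\in\mathcal O$, define $\xi_t,\alpha_t,\beta_t$ by
\[
X_t=\chi(t,\xi_t),\qquad m_t=(\rho+\alpha_t)\Gamma e^{-\xi_t},\qquad s_t=\beta_t\Gamma e^{-\xi_t},
\]
where $\Gamma=\Gamma(t,\xi_t)$. The inverse of $\chi(t,\cdot)$ has first derivative $-q/\Gamma$ and second derivative $(1+\Lambda_\xi)q^2/\Gamma^2$. It\^o's formula gives
\begin{align}
dV(t,X_t)&=\tfrac12\Gamma(\alpha^2+\beta^2)\,dt-e^{\xi}(m\,dW+s\,dB),\label{dV}\\
d\xi&=d\xi^*-\alpha\,dW-\beta\,dB+\big[\tfrac12(1+\Lambda_\xi)(2\rho\alpha+\alpha^2+\beta^2)-\rho\alpha\big]dt.\label{dxi}
\end{align}

(ii) {\it Admissibility.} Conversely, let $\xi$ solve (\ref{dxi}) with $\xi_0=\xi_0^*$. Suppose that $\sup_t|\xi_t|$ has all exponential moments and that $\xi_T$ has no atoms. Then $X_t=\chi(t,\xi_t)\to I(e^{\xi_T})$ and $V(t,X_t)\to g(X_T)$ as $t\to T$, and the suprema of both processes have all moments. Since $X$ is a local martingale under $Z_T\cdot\PP$, the Burkholder--Davis--Gundy and H\"older inequalities give $\E\langle X\rangle_T<\infty$. So $(m,s)$ is a strategy, with excess loss $\frac12\E\int_0^T\Gamma(\alpha^2+\beta^2)dt$.

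(iii) {\it Continuation.} Let $\nu<T$ be a stopping time at which $\xi_\nu$ is defined and bounded. Apply $g(X_T)\ge G(Y)-YX_T$ with $Y=e^{\xi_\nu}Z_T/Z_\nu$. This gives $\E[g(X_T)\,|\,\mathcal F_\nu]\ge V(\nu,X_\nu)$. Equality holds for the {\it classical continuation}, which takes $\alpha=\beta=0$ after $\nu$.

(iv) {\it Mixing.} Equation (\ref{wealth}) is linear in $(m,s)$, so $\cE$ is convex on strategies that share $(W,B)$. We will mix with the following reference strategy $\pi^\circ$. Choose $c>0$ with $g$ bounded on $[x_0-c,x_0+c]$, which is possible as $x_0\in\mathcal O$. Solve $dM=(1-M^2)dB$ with $M_0=0$, and set $m^\circ=0$ and $s^\circ=c(1-M^2)$. The wealth is $x_0+cM$. Because
\[
d\ln(1-M^2)=-2M\,dB-(1+M^2)\,dt,
\]
we have $|M|<1$, $\cE(\pi^\circ)<\infty$, and $\sup_t|\ln s_t^\circ|$ has all moments.

\smallskip
Below, $C$ denotes constants that may depend on $g,x_0,\rho,T$, but not on $\lambda$ or the strategy.

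\section{Solving the Exploratory Problem at Low Temperature}

\subsection{Curvature of the classical value function}

By (\ref{dV}), noise of variance $s^2$ costs $\frac12V_{xx}s^2$ per unit time, and $\ln V_{xx}=2\xi+\Lambda$. The relevant quantity will be the time integral of this log-curvature, truncated at level $L$:
\begin{equation}\label{R}
R(L)=\E\int_0^T\big(2\xi_t^*+\Lambda(t,\xi_t^*)\wedge L\big)\,dt .
\end{equation}

\begin{theorem}\label{curv}
Under (A), for all $t<T$ and $\xi\in\R$,
\begin{gather}
-C(1+|\xi|+|\ln\tau|)\le\Lambda(t,\xi)\le C(1+\xi^2)/\tau,\label{size}\\
|\Lambda_\xi|\le C(1+|\xi|)/\tau,\qquad |\Lambda_t|\le C(1+\xi^2)/\tau^2.\label{grad}
\end{gather}
As $\tau\to0$, $\tau\Lambda(t,\xi)\to\Delta(\xi)$ locally uniformly in $\xi$. Moreover, $R$ is nondecreasing and concave, and its right derivative satisfies $LR'(L)\to\gamma T$ as $L\to\infty$.
\end{theorem}

\begin{proof}
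Let $K(b,\zeta)=\ln\int e^{-b(\eta-\zeta)^2}\mu(d\eta)$. By (\ref{kernel}),
\[
\Lambda=\tfrac12\ln(2\pi\rho^2\tau)-K(b,\zeta),\qquad b=\frac1{2\rho^2\tau},\quad \zeta=\xi-\frac{\rho^2\tau}2 .
\]
The measure $\mu$ charges some bounded interval, and $\mu([n,n+1])\le Ce^{C|n|}$ by (A). Hence, for $b\ge1/(4\rho^2T)$,
\[
-Cb(1+\zeta^2)\le K(b,\zeta)\le C(1+|\zeta|).
\]
This proves (\ref{size}). Since $K$ is convex and nonincreasing in $b$, for $b\ge1/(2\rho^2T)$ we get
\[
0\le-K_b\le\frac{K(b/2,\zeta)-K(b,\zeta)}{b/2}\le C(1+\zeta^2).
\]
The Cauchy--Schwarz inequality gives $|K_\zeta|\le2b\sqrt{-K_b}$, and (\ref{grad}) follows. By Laplace's principle, $K(b,\zeta)/b\to-\operatorname{dist}(\zeta,\operatorname{supp}\mu)^2$. The bound on $K_\zeta$ makes this convergence locally uniform, which gives the limit of $\tau\Lambda$.

Finally, $R$ is finite by (\ref{size}), and $R'(L)=\E N(L)$, where $N(L)$ is the Lebesgue measure of $\{t:\Lambda(t,\xi_t^*)>L\}$. On each path $\tau\Lambda(t,\xi_t^*)\to\Delta(\xi_T^*)$, so $LN(L)\to\Delta(\xi_T^*)$. Also $LN(L)\le C(1+\sup_t|\xi_t^*|^2)$ by (\ref{size}), and dominated convergence applies.
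\end{proof}

Thus $R(L)=(\gamma T+o(1))\ln L$. When $\gamma>0$ the untruncated integral diverges, and so does the formal expansion of $V^\lambda$ around the classical solution.

\subsection{A lower bound for all strategies}

We perturb the state price by the exploration noise. Fix $\varepsilon\in(0,1]$ and set
\begin{equation}\label{v}
v(t,\xi)=\varepsilon\wedge\sqrt{\lambda/\Gamma(t,\xi)},\qquad L'=L+2\ln\varepsilon .
\end{equation}
Then $\Gamma v^2\le\lambda$ and $\ln v=\frac12(\Lambda\wedge L'-L)$. Let $\hat\xi$ solve
\[
d\hat\xi_t=d\xi_t^*-v_t\,dB_t-\tfrac12v_t^2\,dt,\qquad v_t=v(t,\hat\xi_t),\quad\hat\xi_0=\xi_0^* .
\]
The coefficients are bounded and locally Lipschitz for $t<T$. So there is a unique strong solution, and it extends continuously to $T$. Put $Y=e^{\hat\xi}$.

\begin{theorem}\label{lower}
Under (A), for all $\lambda>0$ and $\varepsilon\in(0,1]$, every strategy satisfies
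\begin{equation}\label{dual}
\E\int_0^Ts_tv_tY_t\,dt\le\cE(\pi)+\frac{\lambda T}{2}.
\end{equation}
Consequently,
\begin{equation}\label{Flower}
F(L)\ge\frac T2(1+L)+\frac12\,\E\int_0^T\big(2\hat\xi_t+\Lambda(t,\hat\xi_t)\wedge L'\big)dt .
\end{equation}
\end{theorem}

\begin{proof}
We have $dY=-Y(\rho\,dW+v\,dB)$, and $\sup_t(Y_t+Y_t^{-1})$ has all moments. The product rule and (\ref{wealth}) give
\[
\E[X_TY_T]=x_0y_0-\E\int_0^Ts_tv_tY_t\,dt .
\]
The process $U(t,Y_t)$ has an integrable supremum, and its drift $-\frac12\Gamma v^2$ lies in $[-\lambda/2,0]$. Therefore $\E G(Y_T)\ge U(0,y_0)-\lambda T/2$. Taking expectations in $g(X_T)\ge G(Y_T)-X_TY_T$ proves (\ref{dual}).

Next, $svY/\lambda-\ln s\ge1+\ln(vY/\lambda)$. Integrating this and using (\ref{dual}) gives (\ref{Flower}), since the law of $\hat\xi$ does not depend on $\pi$.
\end{proof}

\subsection{A matching strategy}

The strategy splits the wealth in two. Almost all of it follows the classical feedback rule, with noise adjusted to the curvature. A fraction $\lambda/L$ is held in reserve and follows $\pi^\circ$. The reserve supplies the randomness when the main account can no longer afford any.

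\begin{theorem}\label{expansion}
Under (A), as $L\to\infty$,
\begin{equation}\label{F}
F(L)=\frac T2(1+L)+\frac12R(L)+O\Big(\frac{\ln L}{L}\Big).
\end{equation}
There are strategies $\pi_L$ with
\begin{equation}\label{piL}
\frac{\cE(\pi_L)}\lambda\le\frac T2+\frac CL,\qquad
T\ln\frac1{\delta(\pi_L)}\le\frac{TL+R(L)}2+\frac{C\ln L}L .
\end{equation}
In particular, $V^\lambda-V^0=\frac{\lambda T}2\big(L+(\gamma+o(1))\ln L\big)$.
\end{theorem}

\begin{proof}
Take $\varepsilon=L^{-2}$ in (\ref{v}), so that $L'=L-4\ln L$. We first show that any process $\xi$ with
\begin{equation}\label{close}
\big(\E\sup_t|\xi_t-\xi_t^*|^4\big)^{1/4}\le CL^{-2}
\end{equation}
satisfies
\begin{equation}\label{stable}
\E\int_0^T\big(2\xi_t+\Lambda(t,\xi_t)\wedge L'\big)dt=R(L)+O(\ln L/L).
\end{equation}
Replace $\xi$ by $\xi^*$ on the left. By (\ref{grad}), the change over $\{\tau\ge L^{-2}\}$ is $O(L^{-2}\ln L)$. By (\ref{size}), both integrals over $\{\tau<L^{-2}\}$ are $O(1/L)$. Finally, $R(L)-R(L')=O(\ln L/L)$ by Theorem \ref{curv}. This proves (\ref{stable}).

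The process $\hat\xi$ satisfies (\ref{close}), so Theorem \ref{lower} gives the lower bound in (\ref{F}).

For the upper bound, solve (\ref{dxi}) with $\alpha=0$ and $\beta=v(t,\xi)\mathbf 1_{\{\tau\ge L^{-2}\}}$. By (\ref{grad}), the drift of $\xi-\xi^*$ is at most $CL^{-2}(1+|\xi|)$ in absolute value. Its volatility is at most $L^{-2}$. Gronwall's inequality gives (\ref{close}), and shows that $\sup_t|\xi_t|$ has all exponential moments. The increment of $\xi$ over $\{\tau<L^{-2}\}$ is Gaussian and independent of the past. By (ii), we obtain a strategy $\pi^1$ with $\cE(\pi^1)\le\lambda T/2$.

Let $\pi_L=(1-h)\pi^1+h\pi^\circ$, where $h=\lambda/L$. Convexity gives the first bound in (\ref{piL}). For the standard deviation $s$ of $\pi_L$, define $d_t$ by
\[
-\ln s_t=\xi_t+\tfrac12\big(L+\Lambda(t,\xi_t)\wedge L'\big)+d_t .
\]
There are three cases.
\begin{itemize}
\item If $\tau\ge L^{-2}$ and $\Lambda\le L'$, then $s\ge(1-h)\sqrt{\lambda\Gamma}\,e^{-\xi}$. Hence $d_t\le-\ln(1-h)$.
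\item If $\tau\ge L^{-2}$ and $\Lambda>L'$, we use $s\ge hs^\circ$ to get $d_t\le3\ln L+|\xi_t|+|\ln s_t^\circ|$. By (\ref{size}), these times have measure at most $C(1+\sup_t\xi_t^2)/L$.
\item If $\tau<L^{-2}$, then $s\ge hs^\circ$ and (\ref{size}) give $d_t\le C(L+|\xi_t|+|\ln\tau|)+|\ln s_t^\circ|$.
\end{itemize}
It follows that $\E\int_0^Td_t\,dt\le C\ln L/L$. With (\ref{stable}), this proves the second bound in (\ref{piL}), and hence (\ref{F}). The last assertion follows from (\ref{value}) and Theorem \ref{curv}.
\end{proof}

We can now eliminate the temperature.

\begin{theorem}\label{frontier}
Under (A), as $\delta\to0$,
\[
\cM(\delta)=(1+o(1))\,\frac T2\,\delta^2\exp\Big(\frac1TR\big(2\ln\tfrac1\delta\big)\Big)
=\delta^2\Big(\ln\frac1\delta\Big)^{\gamma+o(1)} .
\]
\end{theorem}

\begin{proof}
Choose $L$ with $TL+R(L)=2T\ln(1/\delta)$, that is, $\lambda=\delta^2e^{R(L)/T}$. By (\ref{F}), any strategy of amplitude at least $\delta$ has
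\[
\cE/\lambda\ge F(L)+T\ln\delta=T/2+o(1).
\]
Conversely, fix $\kappa>0$. Since $R$ is nondecreasing, (\ref{piL}) shows that $\pi_{L-\kappa}$ has amplitude at least $\delta$ when $\delta$ is small. Its excess loss is at most $e^\kappa\lambda(T/2+o(1))$. Hence $\cM(\delta)\sim\lambda T/2$. Finally, $L\sim2\ln(1/\delta)$ and $R'(L)=O(1/L)$, so $R(L)-R(2\ln\frac1\delta)\to0$.
\end{proof}

Two comments are in order. First, for $g(x)=(x-w)^2$ we have $V_{xx}=2e^{-\rho^2\tau}$ and $R(L)\to T\ln2-\rho^2T^2/2$. Then (\ref{value}) and (\ref{F}) reproduce the value of \citet{WZ} up to $o(\lambda)$, and $\cM(\delta)\sim Te^{-\rho^2T/2}\delta^2$.

Second, the correction is created near maturity. On a path heading for an atom, the classical position is of size $e^{-(\Delta+o(1))/\tau}$, and the curvature grows like its reciprocal. Each dyadic range of $\tau$ then removes about the same amount of entropy. The reserve takes over when $\tau$ is of order $1/L$, after a number of such ranges of order $\ln L$. Theorem \ref{lower} shows that no strategy avoids this loss, whether or not it is Gaussian or Markov.

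\section{The Cost of Exploration}

\subsection{A bound at every temperature}

\begin{theorem}\label{universal}
Let $\rho\in\R$, and let $g$ be proper, convex and lower semicontinuous. If $V^0$ and $V^\lambda$ are finite, then $0\le\cC(\lambda)\le\lambda T$.
\end{theorem}

\begin{proof}
Let $\pi_n$ be a minimizing sequence. Mix $\pi_n$ with a classical strategy of excess loss at most $\kappa$, giving the latter weight $h\in(0,1)$. The expected loss falls by at least $h(\cE(\pi_n)-\kappa)$, and $s$ is multiplied by $1-h$. Since $\pi_n$ is minimizing,
\[
\limsup_n\cE(\pi_n)\le\kappa-\lambda T\,\frac{\ln(1-h)}h .
\]
Let $h$ and $\kappa$ tend to zero.
\end{proof}

Without (A), the cost need not be close to $\lambda T/2$ even for small $\lambda$. Take $g(x)=|x|^p$ with $p>1$, and $x_0=0$, so that the classical investor holds no stock. Scaling strategies gives $F(L+h)=F(L)+Th/p$, and so $\cC(\lambda)=\lambda T/p$.\footnote{Here $F$ is finite. With $Q=Z_T\cdot\PP$ and $1<p'<p$, the Jensen, H\"older and Burkholder inequalities give $\delta(\pi)\le C(\E\langle X\rangle_T^{1/4})^2\le C\E_Q\langle X\rangle_T^{1/2}\le C\|X_T\|_{L^{p'}(Q)}\le C\|X_T\|_{L^p(\PP)}$.}

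\subsection{The correction to the formula $\lambda T/2$}

Differentiating (\ref{F}) formally suggests that $\cC(\lambda)\approx\frac{\lambda T}2(1+\gamma/L)$. The error term in (\ref{F}) is too large to justify this at an individual temperature. We therefore examine near-optimal strategies directly. Write
\[
\cC(\lambda)=\frac{\lambda T}2\Big(1+\frac{\omega(L)}L\Big).
\]

\begin{theorem}\label{cost}
Under (A),
\[
\limsup_{L\to\infty}|\omega(L)|=\gamma\qquad\text{and}\qquad
\lim_{L\to\infty}\frac1L\int_L^{2L}|\omega(\ell)-\gamma|\,d\ell=0 .
\]
In particular, $\cC(\lambda)\sim\lambda T/2$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
Fix $\kappa\in(0,\frac12)$, let $\lambda$ be small, and put $r=\lambda^{\kappa/10}$. Let $\pi$ be within $\lambda^2$ of the infimum $F(L)$, with $\cE(\pi)\le2\lambda T$. By the proof of Theorem \ref{universal}, all late terms of a minimizing sequence have these properties. The estimates below are uniform over such $\pi$. The idea is to replace the first part of $\pi$ by ideal exploration, and to rejoin $\pi$ by a coupling.

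\smallskip
{\it Step 1: a stopping time.} Let $\theta$ be the first time at which
\[
\Lambda(t,\xi_t^*)\ge(1-\kappa)L,\quad\text{or}\quad|\xi_t^*|\ge L,\quad\text{or}\quad\tau\le L^{-2}.
\]
The second alternative has probability $o(1/L)$. Under the first,
\[
(1-\kappa)L(T-\theta)=(T-\theta)\Lambda(\theta,\xi_\theta^*)\le C\big(1+\sup_t|\xi_t^*|^2\big).
\]
Theorem \ref{curv} and the reverse Fatou lemma therefore give
\begin{equation}\label{theta}
\limsup_{L\to\infty}L\,\E(T-\theta)\le\frac{\gamma T}{1-\kappa}.
\end{equation}
By (\ref{grad}), if $t\le\theta+r^3$ and $|\xi-\xi^*_{t\wedge\theta}|\le r$, then
\begin{equation}\label{tube}
\Gamma(t,\xi)\ge\lambda^{1-\kappa}/e,\qquad|\Lambda_\xi(t,\xi)|\le CL^3 .
\end{equation}

{\it Step 2: the coupling.} Let $\xi,\alpha,\beta$ be the coordinates (i) of $\pi$. Let $\widetilde W$ equal $W$ up to $\theta$, and $2W_\theta-W$ afterwards. Define $\tilde\xi^*$ as $\xi^*$, with $\widetilde W$ in place of $W$. Let $\tilde\xi$ solve (\ref{dxi}), driven by $(\widetilde W,B)$, with
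\[
\tilde\alpha=0,\qquad\tilde\beta=\big(\lambda/\Gamma(t,\tilde\xi)\big)^{1/2}.
\]
Stop at the first time $\nu$ at which one of the following occurs:
\begin{itemize}
\item $\xi_t$ or $\tilde\xi_t$ is at distance $r$ from $\xi^*_{t\wedge\theta}$;
\item $t\ge\theta$ and $\xi_t=\tilde\xi_t$;
\item $t=\theta+r^3$.
\end{itemize}
Both processes are well defined up to $\nu$, and satisfy (\ref{tube}) there. Let $A=\{\nu\ge\theta,\ \xi_\nu=\tilde\xi_\nu\}$. By (\ref{dV}) and (iii), $\cE(\pi)=\cE_1+\cE_2$, where
\[
\cE_1=\frac12\E\int_0^\nu\Gamma(\alpha^2+\beta^2)dt,\qquad\cE_2=\E[g(X_T)-V(\nu,X_\nu)]\ge0 .
\]
Thus $\E\int_0^\nu(\alpha^2+\beta^2+\tilde\beta^2)dt\le C\lambda^\kappa$. Inserting this in (\ref{dxi}), we find that
\[
S=\sup_{t\le\nu}\big(|\xi_t-\xi_t^*|+|\tilde\xi_t-\tilde\xi_t^*|\big)
\]
has $\E S\le CL^3r^5\le Cr^4$. So $S\le r^2$ outside an event of probability $Cr^2$.

Outside a further event of probability $Cr^{1/2}$, the process $\rho(W_{\theta+u}-W_\theta)$, $0\le u<r^3$, visits both $r^2$ and $-r^2$, and stays in $[-r/4,r/4]$. Suppose that neither exceptional event occurs. Then the first stopping condition cannot hold at $\nu$. Also $\nu<\theta+r^3$: otherwise, since $\tilde\xi_t^*-\xi_t^*=2\rho(W_t-W_\theta)$, the difference $\tilde\xi-\xi$ would have changed sign on $(\theta,\nu)$. Hence $A$ occurs. We conclude that
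\begin{equation}\label{meet}
\PP(A^c)\le Cr^{1/2},\qquad\E|\nu-\theta|\le Cr^{1/2}.
\end{equation}

{\it Step 3: the cost before $\nu$.} Redefine $\widetilde W$ after $\nu$ by $d\widetilde W=dW$. The pair $(\widetilde W,B)$ is still a Brownian motion. Let $\tilde\pi$ follow $\tilde\xi$ up to $\nu$. Afterwards, let it copy $\pi$ on $A$, where the two wealths agree, and use the classical continuation on $A^c$. By (\ref{dV}) and (iii),
\[
\cE(\tilde\pi)\le\tfrac\lambda2\E\nu+\cE_2 .
\]
We compare $\pi$ with $(1-\lambda^2)\tilde\pi+\lambda^2\pi^\circ$, whose excess loss is at most $\cE(\tilde\pi)+C\lambda^2$.

Put $z=\Gamma(t,\xi)\beta^2/\lambda$. Up to $\nu$ we have $|\xi-\tilde\xi|\le2r$, and so
\[
\ln s-\ln\tilde s=\tfrac12\ln z+O(L^3r).
\]
After $\nu$, on $A$, we have $\tilde s=s$. After $\nu$, on $A^c$, the mixture has standard deviation $\lambda^2s^\circ$. To bound the entropy of $\pi$ there, take $v,Y$ from Theorem \ref{lower} with $\varepsilon=1$, and use $\ln s\le svY-\ln(vY)$. By (\ref{size}), $\ln(vY)$ has norm $O(L)$ in $L^2(dt\otimes\PP)$. So (\ref{dual}) and the Cauchy--Schwarz inequality give
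\[
\E\Big[\mathbf 1_{A^c}\int_\nu^T\big(\ln s-\ln(\lambda^2s^\circ)\big)dt\Big]\le3\lambda T+CL\,\PP(A^c)^{1/2}.
\]
The mixture cannot improve on $\pi$ by more than $\lambda^2$ in the objective defining $F(L)$. Collecting terms and using (\ref{meet}),
\[
\E\int_0^\nu\Big(\frac{\Gamma\alpha^2}\lambda+z-1-\ln z\Big)dt\le C\big(\lambda+L^3r+Lr^{1/4}\big)\le Cr^{1/5}.
\]
With $\psi=z-1-\ln z\ge0$, we have $|z-1|\le C(\psi+\sqrt\psi)$. Therefore
\begin{equation}\label{E1}
\cE_1/\lambda=\tfrac12\E\nu+O(r^{1/10}).
\end{equation}

{\it Step 4: the cost after $\nu$.} Keep $\pi$ up to $\nu$. Afterwards mix it with the classical continuation, giving the latter weight $h=\lambda$. The loss falls by at least $h\cE_2$, and the entropy changes by $\E(T-\nu)\ln(1-h)$. Near-optimality gives
\[
0\le\cE_2/\lambda\le\E(T-\nu)+C\lambda .
\]
Combining this with (\ref{meet}) and (\ref{E1}),
\[
\Big|\frac{\cE(\pi)}\lambda-\frac T2\Big|\le\frac12\E(T-\theta)+O(r^{1/10}).
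\]
By (\ref{theta}), $\limsup|\omega|\le\gamma/(1-\kappa)$. Letting $\kappa\to0$ gives $\limsup|\omega|\le\gamma$.

\smallskip
{\it Step 5: sharpness.} By (\ref{derivative}), (\ref{F}) and Theorem \ref{curv},
\[
\int_L^{2L}\frac{\omega(\ell)-\gamma}\ell\,d\ell=\frac2T\big(F(2L)-F(L)\big)-L-\gamma\ln2\longrightarrow0 .
\]
By Step 4, the integral of the positive part of the integrand tends to zero. So does the integral of the negative part. This proves the second assertion, which in turn implies $\limsup\omega\ge\gamma$.
\end{proof}

\section{The MV Problem with Bankruptcy Prohibition}

Let $\rho>0$ and $0<x_0<w$, and take
\begin{equation}\label{floor}
g(x)=(x-w)^2\ \text{ for }x\ge0,\qquad g(x)=\infty\ \text{ for }x<0 .
\end{equation}
Wealth is a martingale under $Z_T\cdot\PP$, so $X_T\ge0$ is equivalent to $X_t\ge0$ for all $t$. Here $I(q)=(w-q/2)^+$, and (A) holds. The measure $\mu$ has density $\frac12e^{2\eta}$ on $(-\infty,k]$, where $k=\ln(2w)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

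\subsection{The case of a fixed initial wealth}

\begin{theorem}\label{MV}
For the loss (\ref{floor}), with $\rho>0$ and $0<x_0<w$, define $a$ by $\Phi(a)=\PP(X_T^*=0)$. Then
\[
\gamma=\tfrac12\big[(1+a^2)\Phi(a)+a\varphi(a)\big]>0,
\]
and there is a constant $c_0\in(0,\infty)$ such that
\[
\cM(\delta)\sim c_0\,\delta^2\Big(\ln\frac1\delta\Big)^\gamma\qquad\text{as }\delta\to0 .
\]
As $x_0/w$ decreases from $1$ to $0$, $\gamma$ increases from $0$ to $\infty$.
\end{theorem}

\begin{proof}
We have $X_T^*=0$ exactly when $\xi_T^*\ge k$. So $(\xi_T^*-k)/(\rho\sqrt T)$ is normal with mean $a$ and variance $1$, and (\ref{gamma}) gives the formula for $\gamma$. The budget equation reads $x_0/w=\E[Z_T(1-y_0Z_T/(2w))^+]$. As $x_0/w$ decreases from $1$ to $0$, the ratio $y_0/w$ increases from $0$ to $\infty$, and $a$ increases from $-\infty$ to $\infty$. This proves the last assertion.

By Theorem \ref{frontier}, it remains to show that $R(L)-\gamma T\ln L$ converges. Formula (\ref{kernel}) gives
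\[
\Gamma(t,\xi)=\frac12e^{2\xi+\rho^2\tau}\,\Phi\Big(\frac{k-\xi-3\rho^2\tau/2}{\rho\sqrt\tau}\Big).
\]
Since $-\ln\Phi(-x)=\frac12(x^+)^2+O(\ln(2+|x|))$, it follows that
\[
|\Lambda(t,\xi)-\Delta(\xi)/\tau|\le C(1+|\xi|+|\ln\tau|).
\]
Put $D=\Delta(\xi_T^*)$. Then $\E|\Delta(\xi_t^*)-D|\le C\sqrt\tau$, so $\Lambda(t,\xi_t^*)-D/\tau$ is integrable for $dt\otimes\PP$. By dominated convergence,
\[
R(L)-\E\int_0^T(D/\tau)\wedge L\,d\tau
\]
has a finite limit. For $D\le LT$, the last integral equals $D\ln L+D+D\ln(T/D)$, read as zero if $D=0$. As $D$ has all moments and $\E D=\gamma T$, the claim follows.
\end{proof}

Thus a floor changes the order of the cost, however unlikely it is to bind. If the classical investor ends with nothing half of the time, then $\gamma=1/4$. In addition, the independence from $w$ observed by \citet{WZ} survives only to first order. By Theorem \ref{cost}, the second-order coefficient $\gamma$ grows without bound as the investor becomes more aggressive.

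\subsection{The case of a small initial wealth}

\begin{theorem}\label{sharp}
Fix $\rho,T,w>0$. For the loss (\ref{floor}),
\[
\sup_{0<x_0<w,\ \lambda>0}\ \frac{\cC(\lambda)}{\lambda T}=1 .
\]
\end{theorem}

\begin{proof}
Theorem \ref{universal} gives the upper bound. By scaling, we may take $w=1/2$, so that $k=0$. Let $b=\ln y_0\to\infty$, and put $\ell=b^2/(2\rho^2T)$. Gaussian tail estimates give
\[
x_0=e^{-\ell+o(\ell)},\qquad g(0)-V^0\le\tfrac14\PP(y_0Z_T<1)=e^{-\ell+o(\ell)} .
\]
Fix $\kappa\in(0,1)$. The strategy $\pi^\circ$ with $c=x_0$ has loss at most $g(0)$, and its amplitude is a fixed multiple of $x_0$. Hence
\[
F\big((1-\kappa^2)\ell\big)\le T\ell+o(\ell).
\]

Next, apply Theorem \ref{lower} with $\varepsilon=1$ and $L=(1+\kappa)\ell$. The density of $\mu$ is at most $\mathbf 1_{\{\eta\le0\}}$, so
\[
\Lambda(t,\xi)\ge\frac{\big((\xi-\rho^2\tau/2)^+\big)^2}{2\rho^2\tau}.
\]
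Because $v\le1$, the variables $\hat\xi_t-b$ are bounded in $L^2$, uniformly in $t$ and $b$. Fatou's lemma in (\ref{Flower}) now gives
\[
\liminf_{b\to\infty}\frac{F((1+\kappa)\ell)}\ell\ge\frac{T(1+\kappa)}2+\frac12\int_0^T\frac T\tau\wedge(1+\kappa)\,d\tau
=T+\frac T2\big(\kappa+\ln(1+\kappa)\big).
\]
By (\ref{derivative}), the supremum in the theorem is at least the average of $F'/T$ over $[(1-\kappa^2)\ell,(1+\kappa)\ell]$. It is therefore at least
\[
\frac{\kappa+\ln(1+\kappa)}{2(\kappa+\kappa^2)},
\]
which tends to $1$ as $\kappa\to0$.
\end{proof}

\section{Conclusions}

We have examined how far the cost formulas of the exploratory MV problem extend to convex terminal losses. Under (A), the formula $\lambda T/2$ holds to first order, with no smoothness assumption on the loss. The quadratic relation between cost and amplitude fails whenever the classical payoff has an atom. It then acquires a power of a logarithm, with the exponent (\ref{gamma}). At any temperature the cost is at most twice the value found by \citet{WZ}, and prohibiting bankruptcy is enough to approach this factor.

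Two questions remain open. For $\gamma>0$, Theorem \ref{cost} identifies the second-order coefficient as a limit superior and as a limit in mean over $\ln\frac1\lambda$. We have not proved that $\omega(L)\to\gamma$ along every sequence. Also, our asymptotic results use the Gaussian kernel (\ref{kernel}), and hence a constant Sharpe ratio. It would be interesting to find the exponent in incomplete markets with stochastic factors.

\end{document}
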